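# A Short Analysis of Contextual Multinomial Logit Bandits with General Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Luo (2024) showed that contextual multinomial logit (MNL) bandits with a general value function class reduce to log loss regression. Their proof recovers the whole value vector of an assortment from its purchase probabilities, through the singular values of a Jacobian. In the stochastic setting, it also runs a two-sided induction between true and estimated regret. We give a short, self-contained proof that uses neither step. It compares one item at a time with the no-purchase option, and it handles the epochs with one scalar recursion. The algorithms and assumptions are unchanged. After retuning the exploration parameter, the dependence on the assortment size $K$ improves from $K^2$ to $\sqrt K$, for both stochastic and adversarial contexts. The same lemma also gives a short proof of their bound for Feel-Good Thompson Sampling.

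## 1 Introduction

In the MNL bandit problem (Rusmevichientong et al., 2010), a seller offers at most $K$ out of $N$ items in each of $T$ rounds. A customer buys one of them or leaves, with probabilities proportional to unknown values. Zhang and Luo (2024) let these values depend on a context through an arbitrary function class. Their main result is that log-barrier exploration turns a log loss regression oracle into a low-regret algorithm. An offline oracle suffices for stochastic contexts, and an online oracle handles adversarial ones.

The difficulty is that the oracle is accurate only on the assortments that were offered, while regret also involves assortments that were not. Zhang and Luo bridge this gap with a reverse Lipschitz inequality for the map from values to purchase probabilities, followed by a change of measure. In total, their stochastic theorem rests on seven lemmas and on a construction of distributions over deterministic policies.

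**Contributions.** We prove these theorems from two short lemmas. Lemma 1 bounds the reward error of any assortment by the log loss error on the offered ones. Lemma 2 is the known first-order condition of the log-barrier. Section 3 treats the stochastic setting, and Section 4 treats the adversarial setting. The savings come from three places.

- **One item at a time.** The value of an item is the ratio of two purchase probabilities, so a scalar identity controls its error. This suffices because the reward is 1-Lipschitz, in Euclidean norm, as a function of the *square roots* of the values. No matrix is needed, and the resulting bound is sharper.
- **One recursion.** In the stochastic setting we track one number $a_m$ per epoch and show that $a_m\le a_{m-1}/4+2N\lambda_m$, where $\lambda_m$ is the weight of the barrier. We need neither estimated regrets nor distributions over policies.
- **One second-moment bound.** For Feel-Good Thompson Sampling, the usual second-order bound for exponential weights replaces the two separate estimates of moment generating functions.

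Table 1 compares the statements. The only outside facts used in the proofs are elementary calculus and standard inequalities such as Cauchy–Schwarz. We do not revisit the construction of regression oracles, whose guarantees are hypotheses of the theorems.

*Table 1: The results of Zhang and Luo (2024), numbered as in the February 2024 arXiv version, and their counterparts here. Absolute constants are omitted. The quantities $e_m$, $\mathbf{Reg}_{\log}$ and $Z_T$ are defined in Sections 3 and 4.*

| Result | Zhang and Luo (2024) | This paper |
|---|---|---|
| Stochastic regret | $\sum_m 2^mK^2\sqrt{Ne_m}$ (Thm. 7) | $\sum_m 2^m\sqrt{KNe_m}$ (Thm. 3) |
| Decision-Estimation Coefficient | $NK^4/\gamma$ (Thm. 13) | the same, or $NK^3/\gamma$ after retuning (Thm. 4) |
| Adversarial regret | $K^2\sqrt{NT\,\mathbf{Reg}_{\log}}$ (Thm. 14) | $\sqrt{KNT\,\mathbf{Reg}_{\log}}$ (Thm. 4) |
| Feel-Good Thompson Sampling | $\eta NK^5T+Z_T/\eta$ (Thm. 16) | the same, with a smaller constant (Thm. 5) |

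**Related works.** The model and the algorithms analyzed here are those of Zhang and Luo (2024). They build on the offline reduction of Simchi-Levi and Xu (2022), the online reductions of Foster and Rakhlin (2020) and Foster et al. (2020, 2021), and the sampling method and decoupling argument of Zhang (2022). Our recursion compresses the epoch induction of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

We know of no later proof of the MNL theorems. The closest later work is by Qin and Zhang (2026a,b), who study general contextual bandits and combinatorial semi-bandits. They show that one inequality of the form of Lemma 2 serves both the offline and the online reduction, and we claim no novelty for that observation. For the offline analysis, they pass from this inequality to two properties stated in terms of estimated regret. Their oracles regress on observed rewards with the squared loss, so carrying their semi-bandit analysis over to MNL feedback still requires a step such as the reverse Lipschitz inequality. Our proof dispenses with both steps.

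Comparing an item with the no-purchase option is a familiar way to *construct estimators*. Examples are Agrawal et al. (2019) and the rank-breaking method of Han et al. (2025), which also needs only item-wise coverage. We use the comparison to *analyze* an arbitrary log loss predictor. Lipschitz bounds for the MNL reward in the values themselves appear in Agrawal et al. (2017). Passing from log loss to Hellinger distance is standard (Foster et al., 2021), and Yin et al. (2026) use it for first-order bounds in semi-bandits.

## 2 Notations and Preliminary

**Notations.** Let $[N]=\{1,\dots,N\}$. Let $\mathcal S$ be the family of nonempty subsets of $[N]$ of size at most $K$, and let $\Delta(\mathcal S)$ be the set of distributions on it. For values $v\in[0,1]^N$ and rewards $r\in[0,1]^N$, put $v_0=1$ and define
$$
\mu_i(S,v)=\frac{v_i\,\mathbf 1[i\in S\cup\{0\}]}{1+\sum_{j\in S}v_j},\qquad R(S,v,r)=\sum_{i\in S}\mu_i(S,v)\,r_i\in[0,1].
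$$
Outcome $0$ means no purchase. For $q\in\Delta(\mathcal S)$, write $R(q,v,r)=\mathbb E_{S\sim q}R(S,v,r)$.

In round $t$, the learner sees a context $x_t\in\mathcal X$ and rewards $r_t\in[0,1]^N$, offers $S_t\in\mathcal S$, and observes $i_t\sim\mu(S_t,f^\star(x_t))$. The regret is
$$
\mathbf{Reg}_{\mathsf{MNL}}=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}R(S,f^\star(x_t),r_t)-R(S_t,f^\star(x_t),r_t)\Big).
$$

**Assumption 1.** The unknown $f^\star$ belongs to a known class $\mathcal F$ of functions from $\mathcal X$ to $[0,1]^N$.

For $q\in\Delta(\mathcal S)$, let $w_i(q)=\Pr_{S\sim q}[i\in S]$ and $V(q,S)=\sum_{i\in S}1/w_i(q)$. Each item with $w_i(q)>0$ contributes exactly one to the mean of $V(q,S)$ under $q$, so
$$
\mathbb E_{S\sim q}V(q,S)\le N. \tag{1}
$$
We measure the error of a prediction $v$ of the true values $v^\star$ in two ways:
$$
\mathrm{KL}_q(v^\star,v)=\mathbb E_{S\sim q}\,\mathbb E_{i\sim\mu(S,v^\star)}\log\frac{\mu_i(S,v^\star)}{\mu_i(S,v)},\qquad
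\mathrm{SQ}_q(v^\star,v)=\mathbb E_{S\sim q}\|\mu(S,v)-\mu(S,v^\star)\|_2^2 .
$$
The first is the expected excess log loss of $v$. All functions and tie-breaking rules are taken to be measurable, and the oracle error bounds below are taken to be positive.

## 3 Contextual MNL Bandits with Stochastic Contexts and Rewards

Suppose that the pairs $(x_t,r_t)$ are i.i.d. from an unknown distribution $\mathcal D$. The learner accesses $\mathcal F$ through an offline oracle.

**Assumption 2.** Given $n$ i.i.d. copies of a triple $(x,S,i)$ in which $i\sim\mu(S,f^\star(x))$ conditionally on $(x,S)$, the oracle returns $\hat f\in\mathcal F$. With probability at least $1-\delta$,
$$
\mathbb E_{(x,S,i)}\log\frac{\mu_i(S,f^\star(x))}{\mu_i(S,\hat f(x))}\le\mathbf{Err}_{\log}(n,\delta,\mathcal F).
$$

For $\lambda>0$, the log-barrier strategy is
$$
\mathrm{LB}_\lambda(v,r)\in\operatorname*{argmax}_{q\in\Delta(\mathcal S)}\Big\{R(q,v,r)+\lambda\sum_{i=1}^N\log w_i(q)\Big\}. \tag{2}
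$$
Zhang and Luo write $\lambda=(K+1)^4/\gamma$, so choosing $\lambda$ is the same as choosing their $\gamma$.

> **Algorithm 1** (Zhang and Luo, 2024). Start from any $f_1\in\mathcal F$. For epoch $m=1,2,\dots$:
> 1. Set $q_m(x,r)=\mathrm{LB}_{\lambda_m}(f_m(x),r)$.
> 2. In rounds $t=2^{m-1},\dots,2^m-1$, offer $S_t\sim q_m(x_t,r_t)$.
> 3. Pass the $2^{m-1}$ triples $(x_t,S_t,i_t)$ of this epoch to the oracle to get $f_{m+1}$.

Our first lemma contains everything that the reduction needs to know about the MNL model.

**Lemma 1.** *Let $v,v^\star,r\in[0,1]^N$ and $q\in\Delta(\mathcal S)$. Every $S\in\mathcal S$ with $V(q,S)<\infty$ satisfies*
$$
|R(S,v,r)-R(S,v^\star,r)|\le\sqrt{V(q,S)\,\mathcal E},\qquad\text{where }\ 
\mathcal E=\min\big\{2(K+1)\,\mathrm{KL}_q(v^\star,v),\ 2K(K+1)^2\,\mathrm{SQ}_q(v^\star,v)\big\}.
$$

The reason is that each offered assortment containing item $i$ reveals $v_i$ through the ratio $\mu_i/\mu_0$, and such an assortment is offered with probability $w_i(q)$. The regret bounds of the two reductions use only the first term of the minimum. The second term serves the two statements of Zhang and Luo that are formulated with squared distances.

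**Lemma 2.** *For $q=\mathrm{LB}_\lambda(v,r)$ and every $S\in\mathcal S$,*
$$
\lambda V(q,S)\le\lambda N+R(q,v,r)-R(S,v,r).
$$

Lemma 2 says that assortments which look good are well covered. Lemma 1 says that well-covered assortments are evaluated accurately in the next epoch. Chaining the two gives the following theorem, proved in Appendix A together with both lemmas.

**Theorem 3.** *Let $e_m=\mathbf{Err}_{\log}(2^{m-1},1/T^2,\mathcal F)$. Under Assumptions 1 and 2, Algorithm 1 with $\lambda_m=\sqrt{32(K+1)e_m/N}$ satisfies*
$$
\mathbf{Reg}_{\mathsf{MNL}}\le 8+23\sum_{m=1}^{\lceil\log_2T\rceil}2^m\sqrt{(K+1)Ne_m}.
$$

This is Theorem 7 of Zhang and Luo with $\sqrt K$ in place of $K^2$. The additive constant pays for the first and last rounds and for the failure probability of the oracle. Their statement absorbs such costs into $\mathcal O(\cdot)$. For an oracle with a fast rate $\mathbf{Err}_{\log}(n,1/T^2,\mathcal F)\le C/n$, where $C\ge1$, the regret is $\mathcal O(\sqrt{CKNT})$.

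## 4 Contextual MNL Bandits with Adversarial Contexts and Rewards

We now let an adversary choose $(x_t,r_t)$ as an arbitrary function of the previous rounds.

### 4.1 First Approach: Reduction to Online Regression

An online oracle announces $f_t:\mathcal X\to[0,1]^N$ before round $t$ and receives $(x_t,S_t,i_t)$ afterwards.

**Assumption 3.** The predictions of the oracle satisfy
$$
\mathbb E\sum_{t=1}^T\log\frac{\mu_{i_t}(S_t,f^\star(x_t))}{\mu_{i_t}(S_t,f_t(x_t))}\le\mathbf{Reg}_{\log}(T,\mathcal F).
$$

> **Algorithm 2** (Zhang and Luo, 2024). In round $t$, get $f_t$ from the oracle, offer $S_t\sim q_t=\mathrm{LB}_\lambda(f_t(x_t),r_t)$, and pass $(x_t,S_t,i_t)$ to the oracle.

Zhang and Luo analyze this algorithm through the Decision-Estimation Coefficient
$$
\mathsf{dec}_\gamma(q;v,r)=\max_{v^\star\in[0,1]^N,\ S^\star\in\mathcal S}\big\{R(S^\star,v^\star,r)-R(q,v^\star,r)-\gamma\,\mathrm{SQ}_q(v^\star,v)\big\}.
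$$
One computation, given in Appendix B, bounds both this coefficient and the regret.

**Theorem 4.**

*(a) If $\gamma>0$ and $\lambda\ge K(K+1)^2/\gamma$, then $\mathsf{dec}_\gamma(\mathrm{LB}_\lambda(v,r);v,r)\le2\lambda N$ for all $v,r\in[0,1]^N$.*

*(b) Under Assumptions 1 and 3, Algorithm 2 with $\lambda=\sqrt{(K+1)\mathbf{Reg}_{\log}(T,\mathcal F)/(2NT)}$ satisfies*
$$
\mathbf{Reg}_{\mathsf{MNL}}\le\sqrt{8(K+1)NT\,\mathbf{Reg}_{\log}(T,\mathcal F)}.
$$

Part (a) with $\lambda=(K+1)^4/\gamma$ is their Theorem 13. Part (b) is their Theorem 14, again with $\sqrt K$ in place of $K^2$.

### 4.2 Second Approach: Feel-Good Thompson Sampling

The last algorithm maintains a distribution over $\mathcal F$ and uses no oracle. We allow any weight $c\in(0,1/8]$ in its loss. The algorithm of Zhang and Luo is the case $c=1/(8K)$ with a uniform prior.

> **Algorithm 3.** Start from a prior $P_1$ on $\mathcal F$. In round $t$, draw $f_t\sim P_t$, offer $S_t\in\operatorname{argmax}_{S\in\mathcal S}R(S,f_t(x_t),r_t)$, and update $P_{t+1}(df)\propto e^{-\eta\hat\ell_{t,f}}P_t(df)$, where
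> $$\hat\ell_{t,f}=\frac c\eta\sum_{i\in S_t}\big(\mu_i(S_t,f(x_t))-\mathbf 1[i=i_t]\big)^2-\max_{S\in\mathcal S}R(S,f(x_t),r_t).$$

**Theorem 5.** *Let $Z_T=-\mathbb E\log\mathbb E_{f\sim P_1}\exp\big(-\eta\sum_{t=1}^T(\hat\ell_{t,f}-\hat\ell_{t,f^\star})\big)$. Under Assumption 1, Algorithm 3 with $0<\eta\le1$ satisfies*
$$
\mathbf{Reg}_{\mathsf{MNL}}\le\frac{\eta NK(K+1)^3T}{c}+4\eta T+\frac{Z_T}{\eta}.
$$

For $c=1/(8K)$, the first term is $8\eta NK^2(K+1)^3T$. Their Theorem 16 has the larger term $12\eta NK(K+1)^4T$ and the same two remaining terms.

To instantiate the bound, recall their linear class. A context consists of vectors $x_1,\dots,x_N$ in the unit ball of $\mathbb R^d$, and $f_{\theta,i}(x)=e^{\theta^\top x_i-B}$ with $\|\theta\|_2\le B$.

**Corollary 6.** *Under Assumption 1, Algorithm 3 with a uniform prior and a suitable $\eta$ has the following regret.*

- *(Finite class)* $\mathcal O\big(K^2\sqrt{NT\log|\mathcal F|/c}\big)$.
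- *(Linear class)* $\mathcal O\big(K^2\sqrt{dNT\log(2+BT)/c}\big)$.

Taking $c=1/(8K)$ recovers their Corollary 17. Both proofs are in Appendix C, and Appendix D derives their two theorems on uniform exploration. We do not know the optimal dependence on $K$ for general value function classes.

## Appendix A. Omitted Details in Section 3

### A.1 Proof of Lemma 1

Regard $R=R(S,v,r)$ as a function of $z=(\sqrt{v_i})_{i\in S}$. Its partial derivatives are $2z_i(r_i-R)/(1+\|z\|_2^2)$. Since $|r_i-R|\le1$, its gradient has norm at most $2\|z\|_2/(1+\|z\|_2^2)\le1$. Hence
$$
\big(R(S,v,r)-R(S,v^\star,r)\big)^2\le\sum_{i\in S}\Big(\sqrt{v_i}-\sqrt{v_i^\star}\Big)^2. \tag{3}
$$

Now fix an item $i$ and any $S'\in\mathcal S$ containing it. Write $p=\mu(S',v)$ and $p^\star=\mu(S',v^\star)$. Since $p_i=v_ip_0$ and $p_i^\star=v_i^\star p_0^\star$,
$$
\sqrt{p_0}\Big(\sqrt{v_i}-\sqrt{v_i^\star}\Big)=\Big(\sqrt{p_i}-\sqrt{p_i^\star}\Big)-\sqrt{v_i^\star}\Big(\sqrt{p_0}-\sqrt{p_0^\star}\Big).
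$$
Squaring, and using $v_i^\star\le1$ and $p_0\ge1/(|S'|+1)$, gives
$$
\Big(\sqrt{v_i}-\sqrt{v_i^\star}\Big)^2\le2(|S'|+1)\,\big\|\sqrt p-\sqrt{p^\star}\big\|_2^2\le2(|S'|+1)\,\mathrm{KL}(p^\star\|p). \tag{4}
$$
The last step is the standard bound of squared Hellinger distance by KL divergence, which follows from $\log y\ge2(1-y^{-1/2})$.

Multiply (4) by $q(S')$ and sum over all $S'\ni i$. As KL divergences are nonnegative,
$$
w_i(q)\Big(\sqrt{v_i}-\sqrt{v_i^\star}\Big)^2\le2(K+1)\,\mathrm{KL}_q(v^\star,v).
$$
Substituting this into (3) proves the bound with $\mathrm{KL}_q$.

For the bound with $\mathrm{SQ}_q$, drop the square roots. Since $|\partial R/\partial v_i|=|r_i-R|\,\mu_0(S,v)\le1$, the left side of (3) is at most $K\sum_{i\in S}(v_i-v_i^\star)^2$. The identity $p_0(v_i-v_i^\star)=(p_i-p_i^\star)-v_i^\star(p_0-p_0^\star)$, squared and summed as above, gives $w_i(q)(v_i-v_i^\star)^2\le2(K+1)^2\,\mathrm{SQ}_q(v^\star,v)$. Combining these two bounds finishes the proof. ∎

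### A.2 Proof of Lemma 2

The objective in (2) is finite at the uniform distribution on singletons, so the maximizer $q$ has $w_i(q)>0$ for all $i$. The derivative of the objective at $q$, in the direction of the point mass on $S$, equals
$$
R(S,v,r)-R(q,v,r)+\lambda\big(V(q,S)-N\big).
$$
It is nonpositive by optimality. ∎

### A.3 Proof of Theorem 3

A policy $\pi$ maps each pair $(x,r)$ to a distribution on $\mathcal S$. With expectations over $(x,r)\sim\mathcal D$ and $S\sim\pi(x,r)$, define
$$
R(\pi)=\mathbb E\,R(S,f^\star(x),r),\qquad R_m(\pi)=\mathbb E\,R(S,f_m(x),r),\qquad V_m(\pi)=\mathbb E\,V(q_m(x,r),S).
$$
Let $\mathrm{Reg}(\pi)=\max_{\pi'}R(\pi')-R(\pi)$ and $W_m(\pi)=\lambda_m(N+V_m(\pi))$. Averaging Lemma 2 gives
$$
W_m(\pi)\le2N\lambda_m+R_m(q_m)-R_m(\pi). \tag{5}
$$

The regret $\mathbf{Reg}_{\mathsf{MNL}}$ is the expected sum over rounds of $\mathrm{Reg}(q_m)$, where $m$ is the epoch of the round. Let $M=\lceil\log_2T\rceil$. By Assumption 2, with probability at least $1-1/T$,
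$$
\mathbb E_{(x,r)\sim\mathcal D}\,\mathrm{KL}_{q_m(x,r)}\big(f^\star(x),f_{m+1}(x)\big)\le e_m\qquad\text{for all }1\le m<M.
$$
The complementary event contributes at most $1$ to the regret, so we work on this event. By Lemma 1, Cauchy–Schwarz and AM–GM, for all $1\le m<M$ and all policies $\pi$,
$$
|R_{m+1}(\pi)-R(\pi)|\le\sqrt{2(K+1)e_mV_m(\pi)}=\tfrac14\lambda_m\sqrt{NV_m(\pi)}\le\tfrac18W_m(\pi). \tag{6}
$$

We track the number
$$
a_m=\tfrac12\mathrm{Reg}(q_m)+\sup_\pi\big\{W_m(\pi)-2\,\mathrm{Reg}(\pi)\big\}.
$$
It is finite by (5), and taking $\pi$ optimal shows that $\mathrm{Reg}(q_m)\le2a_m$. For $2\le m\le M$ and any $\pi$, apply (6) to both policies in (5), and then use the definition of $a_{m-1}$:
$$
\begin{aligned}
W_m(\pi)&\le2N\lambda_m+\mathrm{Reg}(\pi)-\mathrm{Reg}(q_m)+\tfrac18W_{m-1}(\pi)+\tfrac18W_{m-1}(q_m)\\
&\le2N\lambda_m+\tfrac54\mathrm{Reg}(\pi)-\tfrac34\mathrm{Reg}(q_m)+\tfrac14a_{m-1}.
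\end{aligned}
$$
Since regrets are nonnegative, it follows that
$$
a_m\le2N\lambda_m+\tfrac14a_{m-1}. \tag{7}
$$
By (5), $a_1\le2N\lambda_1+\frac32$, so (7) also holds for $m=1$ if we set $a_0=6$.

Let $A=\sum_{m=1}^M2^ma_m$. Multiplying (7) by $2^m$ and summing gives $A\le2N\sum_{m=1}^M2^m\lambda_m+3+A/2$. Therefore
$$
\sum_{m=1}^M2^{m-1}\mathrm{Reg}(q_m)\le A\le6+4N\sum_{m=1}^M2^m\lambda_m .
$$
The first $M$ epochs contain all rounds except possibly the last. Adding $1$ for that round and $1$ for the complementary event, and noting that $4\sqrt{32}<23$, proves the theorem. ∎

## Appendix B. Omitted Details in Section 4.1

**Proof of Theorem 4.** By AM–GM, Lemma 1 implies that for every $\lambda>0$,
$$
|R(S,v,r)-R(S,v^\star,r)|\le\lambda V(q,S)+\frac{\mathcal E}{4\lambda}. \tag{8}
$$
Let $q=\mathrm{LB}_\lambda(v,r)$, and fix any $S^\star$ and $v^\star$. Apply (8) to $S^\star$ and to $S\sim q$, and then use (1) and Lemma 2:
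$$
\begin{aligned}
R(S^\star,v^\star,r)-R(q,v^\star,r)
&\le R(S^\star,v,r)-R(q,v,r)+\lambda V(q,S^\star)+\lambda N+\frac{\mathcal E}{2\lambda}\\
&\le2\lambda N+\frac{\mathcal E}{2\lambda}.
\end{aligned}
$$
Part (a) follows because its hypothesis gives $\mathcal E/(2\lambda)\le\gamma\,\mathrm{SQ}_q(v^\star,v)$.

For part (b), take $v=f_t(x_t)$, $v^\star=f^\star(x_t)$ and $r=r_t$, and use $\mathcal E\le2(K+1)\mathrm{KL}_{q_t}(v^\star,v)$. This divergence is the conditional expectation of the $t$-th term in Assumption 3. Summing over $t$ gives
$$
\mathbf{Reg}_{\mathsf{MNL}}\le2\lambda NT+\frac{K+1}{\lambda}\,\mathbf{Reg}_{\log}(T,\mathcal F),
$$
and the stated $\lambda$ makes the two terms equal. ∎

## Appendix C. Omitted Details in Section 4.2

**Proof of Theorem 5.** Condition on the previous rounds and on $(x_t,r_t)$, and let $q_t$ be the conditional law of $S_t$. Define
$$
\begin{aligned}
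D_t(S,f)&=\sum_{i\in S}\big(\mu_i(S,f(x_t))-\mu_i(S,f^\star(x_t))\big)^2,\\
G_t(f)&=\max_SR(S,f(x_t),r_t)-\max_SR(S,f^\star(x_t),r_t)\in[-1,1],\\
\Gamma_t&=\mathbb E_{f\sim P_t}\mathbb E_{S\sim q_t}\big[\tfrac c2D_t(S,f)-\eta G_t(f)\big],
\end{aligned}
$$
where $f$ and $S$ are independent in the last line. We compare both the regret and $Z_T$ with $\sum_t\Gamma_t$.

*The regret.* Since $S_t$ is optimal for $f_t$, the regret of round $t$ equals
$$
R(S_t,f_t(x_t),r_t)-R(S_t,f^\star(x_t),r_t)-G_t(f_t).
$$
Apply (8) with $S=S_t$, $q=q_t$ and $\lambda=\eta K(K+1)^3/c$. The error in $\mu_0$ is minus the sum of the errors in the other coordinates, so its square is at most $KD_t(S,f_t)$. Hence $\mathcal E\le2K(K+1)^3\,\mathbb E_{S\sim q_t}D_t(S,f_t)$. Averaging over $f_t\sim P_t$ and using (1) bounds the expected regret of the round by $\lambda N+\Gamma_t/\eta$. Thus
$$
\mathbf{Reg}_{\mathsf{MNL}}\le\lambda NT+\frac1\eta\,\mathbb E\sum_{t=1}^T\Gamma_t. \tag{9}
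$$

*The term $Z_T$.* Fix $f$ and $S_t$. Write $p=\mu(S_t,f(x_t))$, $p^\star=\mu(S_t,f^\star(x_t))$ and $D=D_t(S_t,f)$. Then $X_t(f):=\eta(\hat\ell_{t,f}-\hat\ell_{t,f^\star})=cY-\eta G_t(f)$, where
$$
Y=D+2\sum_{i\in S_t}(p_i-p_i^\star)\big(p_i^\star-\mathbf 1[i=i_t]\big).
$$
The variable $Y$ is a difference of two squared losses in $[0,2]$, so $X_t(f)\ge-5/4$.

Over the draw of $i_t$, the mean of $Y$ is $D$. For $i\in S_t$ we have $p_i,p_i^\star\le\frac12$. Therefore $D\le\frac12\|p-p^\star\|_1\le1$ and $\operatorname{Var}(Y)\le4\sum_{i\in S_t}p_i^\star(p_i-p_i^\star)^2\le2D$, which gives $\mathbb E_{i_t}Y^2\le3D$. Using $(a+b)^2\le\frac43a^2+4b^2$ and $c\le\frac18$, we get
$$
\mathbb E_{i_t}\big[X_t(f)-X_t(f)^2\big]\ge cD-\eta G_t(f)-4c^2D-4\eta^2\ge\tfrac c2D-\eta G_t(f)-4\eta^2 .
$$
We finish with the usual second-order argument for exponential weights (see, e.g., Cesa-Bianchi et al., 2007). The normalizing constants of the updates telescope, $e^{-x}\le1-x+x^2$ for $x\ge-5/4$, and $-\log y\ge1-y$. Hence
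$$
Z_T=\sum_{t=1}^T\mathbb E\Big[-\log\mathbb E_{f\sim P_t}e^{-X_t(f)}\Big]
\ge\sum_{t=1}^T\mathbb E\,\mathbb E_{f\sim P_t}\big[X_t(f)-X_t(f)^2\big]
\ge\mathbb E\sum_{t=1}^T\Gamma_t-4\eta^2T .
$$
Substituting this into (9) proves the theorem. ∎

**Proof of Corollary 6.** For a finite class, keeping only the term $f=f^\star$ gives $Z_T\le\log|\mathcal F|$.

For the linear class, let $f^\star=f_{\theta^\star}$ and $\rho=1/(1+BT)$. The set $\{(1-\rho)\theta^\star+\rho u:\|u\|_2\le B\}$ has prior mass $\rho^d$. For $\theta$ in this set, put $h_0=0$ and $h_i=(\theta-\theta^\star)^\top x_i$, so that $|h_i|\le2B\rho$. Along the segment from $\theta^\star$ to $\theta$, the derivative of $\mu_i$ is $\mu_i(h_i-\sum_j\mu_jh_j)$. Every purchase distribution therefore moves by at most $4B\rho$ in $\ell_1$ norm. It follows that $|X_t(f_\theta)|\le(2c+\eta)4B\rho\le5/T$, and so $Z_T\le d\log(1+BT)+5$.

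In either case, call the upper bound $\bar Z$ and apply Theorem 5 with $\eta=\sqrt{c\bar Z/(NK^4T)}$. If this value exceeds $1$, the claim already follows from $\mathbf{Reg}_{\mathsf{MNL}}\le T$. ∎

## Appendix D. Uniform Exploration

Zhang and Luo also analyze Algorithms 1 and 2 with a simpler rule in place of (2). With probability $\varepsilon$ it offers a uniformly random singleton, and otherwise it offers a maximizer of $R(\cdot,v,r)$.

Suppose that $q$ gives mass at least $\varepsilon'/N$ to every singleton. Then (3), together with (4) for $S'=\{i\}$, gives
$$
|R(S,v,r)-R(S,v^\star,r)|\le2\sqrt{N\,\mathrm{KL}_q(v^\star,v)/\varepsilon'}\qquad\text{for all }S\in\mathcal S.
$$
The one-round regret of the rule is therefore at most $\varepsilon+4\sqrt{N\,\mathrm{KL}_q(v^\star,v)/\varepsilon'}$.

In the stochastic setting, use $\varepsilon_m=\min\{1,(Ne_m)^{1/3}\}$ in epoch $m$ and take $q=q_{m-1}(x,r)$. On the event of Appendix A.3, Jensen's inequality gives $\mathrm{Reg}(q_m)\le\varepsilon_m+4\varepsilon_{m-1}$ for $2\le m\le M$. Hence
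$$
\mathbf{Reg}_{\mathsf{MNL}}\le3+5\sum_{m=1}^M2^m(Ne_m)^{1/3}.
$$

In the adversarial setting, take $q=q_t$ and $\varepsilon=\varepsilon'=\min\{1,(N\,\mathbf{Reg}_{\log}(T,\mathcal F)/T)^{1/3}\}$. Jensen's inequality and Assumption 3 give
$$
\mathbf{Reg}_{\mathsf{MNL}}\le5\big(N\,\mathbf{Reg}_{\log}(T,\mathcal F)\big)^{1/3}T^{2/3}.
$$

In both settings, the case where the minimum equals $1$ is trivial. These are Theorems 4 and 11 of Zhang and Luo, without their factor $K^{1/3}$.
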